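# A smoothing technique for solving nondifferentiable convex optimization problems on planar grids in $\tilde O(n^{1.343})$ operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of minimizing $f(x)+g(Ax)$ when $f$ and $g$ are separable, convex and piecewise affine, and $A$ couples only nearby points of a planar grid with $n$ points. We give a randomized algorithm that reaches accuracy $\epsilon$ in $n^{(\omega+3)/4}\ln^{O(1)}(n/\epsilon)$ operations, where $\omega$ is an exponent of matrix multiplication. This lowers the best known exponent from $3/2$ to $1.343$. Each constraint is smoothed with its own parameter, and these parameters are optimized together with $x$ in one convex problem. The result covers linear programs with small separators and applies to $l_1$ and total variation deblurring.

## 1 Introduction

Many problems in image processing consist in minimizing $f(x)+g(Ax)$, where neither of the convex functions $f$ and $g$ is differentiable. Building on [14, 4], Boţ and Hendrich [2] solve such problems in $O(\frac1\epsilon\ln\frac1\epsilon)$ iterations by smoothing the Fenchel dual twice. Primal-dual methods [3] remove the logarithm. The constants in these bounds grow with the image. For the deblurring problem in [2], with $n$ pixels and the generic bound $\sqrt n$ on the norm of a dual solution, they give about $n^2/\epsilon$ operations.

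A blur couples only nearby pixels, so the image can be cut into independent parts by removing $O(\sqrt n)$ of them. For positive definite linear systems, nested dissection [10, 13] turns this into an $O(n^{\omega/2})$ algorithm. Linear programs with the same structure have been harder. The treewidth algorithms of Dong, Lee and Ye [7] and of Gu and Song [11] have exponents $2$ and $(\omega+5)/4$ on the grid. The nearly linear algorithm of [5] is specific to network flows. To our knowledge, the best general bound is that of Dong, Goranci, Li, Sachdeva and Ye [6]. For separators of size $n^\alpha$ it is $\tilde O(n+n^{1/2+2\alpha})$, which gives $n^{3/2}$ in the plane and $n^{11/6}$ in space. They describe it as a natural barrier for interior point methods, since each of the $\sqrt n$ iterations applies a dense matrix of order $n^\alpha$.

We pass this barrier. For sparse matrices and $\alpha\ge\frac12$ we obtain the bound $\tilde O(n^{\alpha(\omega+3)/2})$, which gives $n^{1.343}$ in the plane and $n^{1.791}$ in space. As in [2], the output is an approximately feasible and approximately optimal pair. No bound on a dual solution is needed.

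The smoothing parameters in our method are the widths of an ellipsoid around $x$. A second regularization rewards the volume of this ellipsoid along each separator, with a weight equal to the cost of moving that separator. Up to logarithms, every step then lowers the regularized objective by as much as it costs. In particular, the largest separator is moved far fewer than $\sqrt n$ times.

The use of ellipsoid volumes goes back to Tarasov, Khachiyan and Erlikh [15] and Vaidya [16]. It also underlies the work of Lee and Sidford [12], who replace the number of constraints by the rank in the iteration count of interior point methods. Ellipsoids inscribed in projections of polytopes through affine rules appear in [18]. Our contribution is the weighting along a separator tree and the resulting amortized analysis.

Section 2 formulates the problem and Section 3 introduces the two regularizations. Section 4 solves the regularized problem and proves the main results, Theorems 6, 7 and 8. Section 5 treats image deblurring.

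## 2 Preliminaries and problem formulation

We write $\|\cdot\|$ for the Euclidean and the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle X,Y\rangle=\operatorname{tr}X^TY$. An *operation* is an arithmetic operation or comparison on real numbers, an evaluation of a square root, exponential or logarithm, or the drawing of a standard normal variable. We fix $\omega\in(2,3]$ such that $k\times k$ matrices can be multiplied in $O(k^\omega)$ operations. By [17] one may take $\omega=2.372$.

Let $a_1,\dots,a_m\in\mathbb R^n$ be nonzero. Consider a rooted tree and a partition of $\{1,\dots,n\}$ into nonempty sets $S_v$ indexed by its nodes. We write $u\preceq v$ if $u$ lies in the subtree rooted at $v$. The tree is an *elimination tree* if, for every $i$, the nodes whose sets meet $\operatorname{supp}a_i$ lie on one path to the root. The lowest of these nodes is denoted by $v_i$. Put
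$$V_v=\bigcup_{u\preceq v}S_u,\qquad \partial_v=\Big(\bigcup_{i:\,v_i\preceq v}\operatorname{supp}a_i\Big)\setminus V_v,\qquad W_v=S_v\cup\partial_v .$$
The variables in $\partial_v$ belong to proper ancestors of $v$. Moreover $\operatorname{supp}a_i\subseteq W_{v_i}$, and $\partial_u\subseteq W_v$ whenever $u$ is a child of $v$.

Let $H$ be the number of levels of the tree, and define
$$\ell=\max_u\sum_{v\succeq u}|S_v|,\qquad \lambda_v=\sum_{u\preceq v}|W_u|^2+\sum_{i:\,v_i\preceq v}|\operatorname{supp}a_i|^2,$$
$$\lambda=\lambda_{\rm root},\qquad \nu=\ell\lambda,\qquad C=\ell^{\omega-2}\lambda .$$
Then $|W_v|\le\ell$ and $m,n\le\lambda\le C\le\nu$. The definitions also give
$$\sum_v\lambda_v|S_v|\le\nu,\qquad \sum_{u\preceq v,\ u\text{ on level }j}\lambda_u\le\lambda_v\quad\text{for all }v,j. \tag{1}$$

Let $\frac12\le\alpha<1$ and $\sigma\ge1$. We say that a matrix with $n$ columns and no zero row has *$\alpha$-separators* if:

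- each row and each column has at most $\sigma$ nonzero entries;
- an elimination tree for its rows is given, with $H\le\sigma\ln(2n)$ and $|S_v|\le\sigma|V_v|^\alpha$ for all $v$.

The problem we want to solve is
$$(P)\qquad \inf_{x\in\mathbb R^n}\{f(x)+g(Ax)\},\qquad f(x)=\sum_jf_j(x_j),\quad g(y)=\sum_ig_i(y_i).$$
Here $A$ has $\alpha$-separators. Each $f_j$ and $g_i$ is a maximum of at most $\sigma$ affine functions on a compact interval, and equals $+\infty$ outside it. We assume $A(\operatorname{dom}f)\cap\operatorname{dom}g\ne\emptyset$, and that all coefficients and endpoints have absolute value at most $U\ge1$. The accuracy is $\epsilon\in(0,1]$. The symbol $\tilde O$ hides factors polynomial in $\sigma$ and $\ln(2nU/\epsilon)$.

In Section 4.6 we reduce $(P)$ to the normalized linear program
$$(LP)\qquad \min\{\langle c,x\rangle:\ s_i(x):=\langle a_i,x\rangle+s_i(0)\ge0,\ i=1,\dots,m\}.$$
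We assume that its feasible set lies in the unit ball, that $\|c\|\le1$ and $\|a_i\|\le1$, and that $r\le s_i(0)\le1$ for a known $r>0$. Until Section 4.6 we work with $(LP)$ and an arbitrary elimination tree, and we use the parameters
$$\rho=\frac{\epsilon r}4,\qquad L=H+\ln\frac\nu\rho,\qquad K=2000L^2,\qquad \theta=\frac1{4HK^2}.$$

## 3 The smoothing approach

### 3.1 First smoothing

Let $\mathcal B$ be the group of invertible $n\times n$ matrices whose block $B_{uv}$, with rows $S_u$ and columns $S_v$, vanishes unless $u\preceq v$. For $B\in\mathcal B$ put $b_i=B^Ta_i$. This vector is supported on the nodes $v\succeq v_i$. We replace the $i$-th constraint by the term $\psi(s_i(x),b_i)$, where
$$\psi(s,b)=\frac{s^2}2\,\mathrm e^{q},\qquad q=\frac{\|b\|^2+\rho^2}{s^2}\qquad(s>0),$$
and $\psi=+\infty$ for $s\le0$. Thus $\|b_i\|$ serves as the smoothing parameter of this constraint. Note that $\nabla_b\psi=\mathrm e^q\,b$.

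**Proposition 1.** *The function $\psi$ is convex. Suppose that $1+q\le10L$ at $(s,b)$. Put $d=\mathrm e^q$ and $D(\Delta)=\psi((s,b)+\Delta)-\psi(s,b)-\langle\nabla\psi(s,b),\Delta\rangle$. Then*
$$\frac dK\|\Delta\|^2\le D(\Delta)\le Kd\|\Delta\|^2\qquad\text{whenever }\|\Delta\|\le\frac{\|b\|}K. \tag{2}$$

*Proof.* Let $\Delta=(\dot s,\dot b)$, $\beta=(b,\rho)/s$ and $z=(\dot b,0)-\dot s\beta$, so that $q=\|\beta\|^2$. Differentiating $\psi=\frac12(s\,\mathrm e^{q/2})^2$ twice along $\Delta$ gives
$$\psi''=\mathrm e^q\,\Xi,\qquad \Xi=(\dot s+\langle\beta,z\rangle)^2+\langle\beta,z\rangle^2+\|z\|^2 .$$
This proves convexity. We have $\dot s^2\le2\Xi$ and $\|\dot b\|^2\le2\|z\|^2+2q\dot s^2\le(2+4q)\Xi$. Conversely, $\|z\|^2\le(1+q)\|\Delta\|^2$ and $\Xi\le2\dot s^2+(1+3q)\|z\|^2$. Hence
$$\frac{\|\Delta\|^2}{4(1+q)}\le\Xi\le3(1+q)^2\|\Delta\|^2 .$$

Let $\|\Delta\|\le\|b\|/K$. Along the segment from $(s,b)$ to $(s,b)+\Delta$, the relative changes of $s$ and $\|(b,\rho)\|$ are at most $\sqrt{10L}/K\le1/(200L)$. So $q$ changes by at most $5q/(200L)\le\frac14$. On this segment $\mathrm e^q$ therefore stays in $[d/2,2d]$ and $1+q\le20L$. Taylor's formula yields (2). ∎

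### 3.2 Second smoothing

Let $\chi(x)=\langle c,x\rangle-\operatorname{val}(LP)$. The constant $\operatorname{val}(LP)$ only simplifies the estimates and is not used by the algorithm. For $t,\kappa\ge0$ define on $\mathbb R^n\times\mathcal B$
$$\Phi_{t,\kappa}(x,B)=t\chi(x)+\sum_{i=1}^m\psi(s_i(x),b_i)+\frac{1+\kappa}2\big(\|x\|^2+\|B\|_F^2\big)-\sum_v\lambda_v\ln|\det B_{vv}| .$$
We drop the subscripts when they are fixed, and call $\Phi(x,B)-\inf\Phi$ the *gap* of $(x,B)$.

In terms of the singular values of the $B_{vv}$, one sees that the sum of the last two terms is minimized by $x=0$ and the diagonal matrix with $B_{vv}=\sqrt{\lambda_v/(1+\kappa)}\,I$. By (1) this sum is at least $-\nu L$. Wherever $\Phi$ is finite, $x$ is feasible and
$$\Phi(x,B)\ge t\chi(x)+\sum_{i=1}^m\psi(s_i(x),b_i)-\nu L\ge-\nu L. \tag{3}$$

We call $(x,B)$ *admissible* if $\Phi(x,B)\le104\nu L$. Since $\psi\ge\rho^2\mathrm e^q/(2q)\ge\frac12\rho^2\mathrm e^{q/2}$, at an admissible point each constraint satisfies
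$$1+q_i\le1+2\ln(210\nu L/\rho^2)\le10L .$$
Here we used $L\ge1+\ln4$. So Proposition 1 applies, and we denote its quantities by $d_i$ and $D_i$.

We regard the quadratic part of $\Phi$ as $n$ further terms $i=m+j$. For these, $a_i$ is the $j$-th unit vector, $s_i(x)=x_j$, and $\psi$ is replaced by $\frac{1+\kappa}2(s^2+\|b\|^2)$. With $d_i=1+\kappa$ they also satisfy (2), and their gradient in $b$ is $d_ib$. From now on sums over $i$ include these terms.

Add a formal index $0$ above the root, with $V_0=\{1,\dots,n\}$. A *direction* is a matrix $X=[h\ \ E]\in\mathbb R^{n\times(1+n)}$, with first column indexed by $0$, such that $X_{vw}=0$ unless $v\preceq w$. It moves $(x,B)$ to $(x+Bh,\,B(I+E))$, and hence changes $(s_i,b_i)$ by $X^Tb_i$. Put
$$G=\sum_id_ib_ib_i^T,\qquad \Lambda=\operatorname{diag}(\lambda_vI_{S_v}),$$
and let $J$ be the direction with blocks
$$J_{v0}=B_{\cdot v}^T\nabla_x\Phi,\qquad J_{vw}=(G-\Lambda)_{vw}\quad(v\preceq w\ne0).$$
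The change of $\Phi$ under the move $X$ is then exactly
$$\langle J,X\rangle+\sum_iD_i(X^Tb_i)+\sum_v\lambda_v\big(\operatorname{tr}E_{vv}-\ln|\det(I+E_{vv})|\big). \tag{4}$$
We write $J_v$ and $X_v$ for block rows. The node $v$ is *balanced* if $\|J_v\|\le\theta\lambda_v$.

## 4 Solving the doubly regularized problem

### 4.1 Steps at a single node

A *step at $v$* is a move whose only nonzero block row is $X_v=-PJ_v$, for some square matrix $P$. It changes only the rows $V_v$ of $x$ and $B$. Since $J_u$ depends only on the rows $V_u\cup\partial_u$, a step at $v$ leaves $J_u$ unchanged when $u$ and $v$ are incomparable.

**Proposition 2.** *Let $(x,B)$ be admissible.*

*(a) Let $p$ be a unit vector such that $\gamma:=\|J_v^Tp\|\ge\frac12\max\{\|J_v\|,\theta\lambda_v\}$, and put $\eta=\theta/(12K)$. The **rank-one step** $P=\frac\eta\gamma pp^T$ decreases $\Phi$ by at least $\theta^2\lambda_v/(48K)$.*

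*(b) If $v$ is balanced, the **full step** $P=I/(6K\lambda_v)$ decreases $\Phi$ by at least $\|J_v\|_F^2/(12K\lambda_v)$.*

*Proof.* In both cases $\|X_v\|\le1/K$. By (2), the second term in (4) is at most $K\|G_{vv}\|\|X_v\|_F^2$, and $\|G_{vv}\|\le\lambda_v+\|J_v\|$. The series of the logarithm, together with $|\operatorname{tr}E_{vv}^k|\le\|E_{vv}\|^{k-2}\|E_{vv}\|_F^2$ for $k\ge2$, bounds the third term by $\lambda_v\|X_v\|_F^2$. So the change of $\Phi$ is at most
$$\langle J_v,X_v\rangle+K(2\lambda_v+\|J_v\|)\|X_v\|_F^2 .$$
In (a) this is at most $-\eta\gamma+6K\eta^2\gamma/\theta=-\eta\gamma/2\le-\theta^2\lambda_v/(48K)$. In (b) it is at most $\big(-\frac1{6K}+\frac1{12K}\big)\|J_v\|_F^2/\lambda_v$. ∎

### 4.2 An estimate for the gap

The next result is the core of the analysis. Its hypothesis tolerates large residuals at the nodes that are expensive to move.

**Proposition 3.** *If $(x,B)$ is admissible and all nodes are balanced, then*
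$$\Phi(x,B)-\inf\Phi\le\mathcal R:=\frac K2\sum_v\frac{\|J_v\|_F^2}{\lambda_v}.$$

*Proof.* Let $T=\Lambda^{-1}(G-\Lambda)$. The block $T_{vu}$ vanishes for incomparable nodes. For $u\succeq v$ we have $\|T_{vu}\|\le\theta$. For $u\prec v$, the symmetry of $G$ gives $\|T_{vu}\|\le\theta\lambda_u/\lambda_v$. By (1), each level contributes at most $\theta$ to a block row, so
$$\sum_u\|T_{vu}\|\le H\theta\le\tfrac12\qquad\text{for all }v. \tag{5}$$
In particular, the spectral radius of $T$ is at most $\frac12$. As $T$ is similar to the symmetric matrix $\Lambda^{-1/2}G\Lambda^{-1/2}-I$, the matrix $G-\frac12\Lambda$ is positive semidefinite.

Define a direction $Y$ by solving, for each block column $w$ including $w=0$,
$$G_{V_w,V_w}\,Y_{V_w,w}=-J_{V_w,w}.$$
Then $\langle GY,X\rangle=-\langle J,X\rangle$ for every direction $X$, and
$$\langle Y,GY\rangle\le2\sum_v\|J_v\|_F^2/\lambda_v. \tag{6}$$
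Estimate (5) also holds for the principal submatrices of $T$. A Neumann series in the norm $\max_v\|Y_{vw}\|$ therefore gives $\|Y_{vw}\|\le2\theta$ for all $v,w$. Only $H$ block rows and $H+1$ block columns of $Y$ enter the vector $y_i:=Y^Tb_i$. Hence
$$\|y_i\|\le4H\theta\|b_i\|=\|b_i\|/K^2 .$$

We claim that, for every $\Delta$,
$$D_i(\Delta)\ge d_i\langle y_i,\Delta\rangle-\tfrac K4d_i\|y_i\|^2. \tag{7}$$
If $\|\Delta\|\le\|b_i\|/K$, this follows from (2) by completing the square. Otherwise, (2), the convexity of $D_i$ and $D_i(0)=0$ give $D_i(\Delta)\ge d_i\|\Delta\|\|b_i\|/K^2\ge d_i\langle y_i,\Delta\rangle$.

Now let $(x',B')$ be any point where $\Phi$ is finite. Multiplying $B'$ on the right by a block diagonal orthogonal matrix does not change $\Phi$. By polar decomposition we may thus assume that every $B_{vv}^{-1}B'_{vv}$ is symmetric and positive definite. Let $X$ be the direction leading to $(x',B')$. The last sum in (4) is then nonnegative, and (7) gives
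$$\Phi(x',B')-\Phi(x,B)\ge\langle J,X\rangle+\langle GY,X\rangle-\tfrac K4\langle Y,GY\rangle .$$
The first two terms cancel, and (6) completes the proof. ∎

### 4.3 The cost of a step

The matrix $B$ is too large to be stored. Besides $x$, we store three matrices for every node $v$:

- the diagonal block $B_{vv}$;
- the matrix $\Sigma_v=(BB^T)_{W_v,W_v}$;
- a matrix $N_v\in\mathbb R^{S_v\times\partial_v}$ such that
$$B_{vw}=N_vB_{\partial_v,w}\qquad\text{for all nodes }w\succ v. \tag{8}$$

A diagonal $B$ has this form with $N_v=0$. The recursions below are of the kind used in multifrontal elimination [8] and selected inversion [9].

**Proposition 4.** *Steps preserve the form (8). A product of $J_vJ_v^T$ with a vector costs $O(\lambda_v)$ operations, and so does a rank-one step at $v$. Computing all $\|J_v\|_F$ and making full steps at all nodes of one level costs $O(HC)$ operations.*

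*Proof.* Let $\mathcal E_v$ extend a vector $y$ from $W_v$ to $V_v\cup\partial_v$ by setting $y_{S_u}=N_uy_{\partial_u}$ for $u\prec v$, from the top down. Applying $\mathcal E_v$ or its transpose costs $O(\lambda_v)$. Put
$$Z_v=\begin{pmatrix}B_{vv}\\0\end{pmatrix},\qquad F_v=\begin{pmatrix}N_v\\I\end{pmatrix},\qquad M_v=\mathcal E_v^T\Big(\sum_{i:\,v_i\preceq v}d_ia_ia_i^T\Big)\mathcal E_v,\qquad Q_v=Z_v^TM_vF_v .$$
By (8), on the rows $V_v\cup\partial_v$ the block column $v$ of $B$ equals $\mathcal E_vZ_v$, and a block column $w\succ v$ equals $\mathcal E_vF_vB_{\partial_v,w}$. Therefore
$$J_{vv}=Z_v^TM_vZ_v-\lambda_vI,\qquad J_{vw}=Q_vB_{\partial_v,w}\quad(v\prec w\ne0).$$
If $\Sigma_v^\partial$ denotes the restriction of $\Sigma_v$ to $\partial_v$, we obtain
$$J_vJ_v^T=J_{v0}J_{v0}^T+J_{vv}^2+Q_v\Sigma_v^\partial Q_v^T. \tag{9}$$
Since $\|b_i\|^2=a_i^T\Sigma_{v_i}a_i$, all $d_i$ with $v_i\preceq v$ and the vector $J_{v0}$ can be computed in $O(\lambda_v)$ operations. The same bound holds for applying (9) to a vector, factor by factor.

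A step adds right multiples of the block column $v$ of $B$ to the block columns $w\succeq v$. This preserves (8) at all nodes other than $v$, with the same matrices $N_u$. The remaining updates are, simultaneously,
$$x\leftarrow x-B_{\cdot v}PJ_{v0},\qquad N_v\leftarrow N_v-B_{vv}PQ_v,\qquad B_{vv}\leftarrow B_{vv}(I-PJ_{vv}).$$

For a rank-one step these updates cost $O(\lambda_v)$. To update the $\Sigma_u$, write $J_v^Tp/\gamma=(z_0,z)$, $y=B_{\cdot v}p$ and $\tilde y=Bz$. Then $BB^T$ changes by
$$-\eta(y\tilde y^T+\tilde yy^T)+\eta^2(1-z_0^2)\,yy^T .$$
As $y$ is supported on $V_v$, only the $\Sigma_u$ with $u\preceq v$ change. On $V_v\cup\partial_v$ we have
$$\tilde y=\gamma^{-1}\mathcal E_v\big(Z_vJ_{vv}p+F_v\Sigma_v^\partial Q_v^Tp\big),$$
so this also costs $O(\lambda_v)$.

For full steps we form all $M_v$ from the bottom up by
$$M_v=\sum_{i:\,v_i=v}d_ia_ia_i^T+\sum_{u\text{ child of }v}F_u^TM_uF_u,$$
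padding with zeros. The trace of (9) gives $\|J_v\|_F^2$. After the steps we recompute $\Sigma_v=Z_vZ_v^T+F_v\Sigma_v^\partial F_v^T$ from the top down, reading $\Sigma_v^\partial$ from the parent of $v$. The matrix products cost $O(\sum_v|W_v|^\omega)=O(C)$, and everything else costs $O(\sum_v\lambda_v)=O(H\lambda)$. ∎

### 4.4 An appropriate descent method

A *test* of $v$ is a run of the power method. We draw a standard normal vector $\xi$, normalize $(J_vJ_v^T)^k\xi$ to a unit vector $p$, and compute $\gamma=\|J_v^Tp\|$. If the vector is zero we set $\gamma=0$. The test *fails* if $\gamma<\|J_v\|/2$.

Let $\xi_1$ be the component of $\xi$ along a top eigenvector of $J_vJ_v^T$. The sequence $j\mapsto\xi^T(J_vJ_v^T)^j\xi$ is log-convex, which gives $\gamma^2\ge\|J_v\|^2(|\xi_1|/\|\xi\|)^{1/k}$. So a test fails with probability at most
$$\Pr\big(|\xi_1|<4^{-k}\|\xi\|\big)\le\sqrt\ell\,4^{-k}.$$
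We will take $k=O(L)$, so that a test costs $O(L\lambda_v)$.

**Balance($v$):**

1. Call Balance($u$) for every child $u$ of $v$.
2. Test $v$. If $\gamma<\theta\lambda_v/2$, return. Otherwise make the rank-one step at $v$ and go to 1.

**Minimize:**

1. Call Balance(root).
2. Compute $\mathcal R$. If $\mathcal R\le C$, stop.
3. Make full steps at all nodes of a level that contributes most to $\mathcal R$, and go to 1.

**Proposition 5.** *Start Minimize at an admissible point with gap $\Gamma$. If no test fails, it stops at a point with gap at most $C$, after $O(L^{13}(C+\Gamma))$ tests and $O(L^{14}(C+\Gamma))$ operations.*

*Proof.* Steps do not affect incomparable nodes. By induction, all nodes $u\preceq v$ are therefore balanced when Balance($v$) returns. Thus Proposition 2 applies to every step, $\Phi$ decreases, and all iterates are admissible. Proposition 3 justifies the stopping rule.

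Each execution of line 3 decreases $\Phi$ by at least $C/(6K^2H)$. So Minimize has $O(1+L^5\Gamma/C)$ rounds, and lines 2 and 3 cost $O(L^6(C+\Gamma))$ in total.

Let $n_v$ be the number of rank-one steps at $v$. By Proposition 2(a),
$$\sum_vn_v\lambda_v\le48K\Gamma/\theta^2=O(L^{12}\Gamma).$$
The number of tests of $u$ equals $n_u$ plus the number of tests of its parent. For the root, it equals $n_u$ plus the number of rounds. So $u$ is tested once per round and once per rank-one step at a node $v\succeq u$. By (1), the sum of $\lambda_u$ over all tests is at most
$$H\Big(\lambda\cdot\#\text{rounds}+\sum_vn_v\lambda_v\Big)=O(L^{13}(C+\Gamma)).$$
Proposition 4 now gives the bound on the operations. ∎

### 4.5 How to construct an approximately optimal solution

A single call of Minimize from a gap of order $\nu L$ would cost about $\nu$ operations, which is $n^{3/2}$ on a planar grid. We do better by changing $t$ and $\kappa$ gradually. The gaps are then bounded by second differences, which telescope.

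**Theorem 6.** *With probability at least $1-\mathrm e^{-L}$, a feasible point $x$ of $(LP)$ with $\langle c,x\rangle\le\operatorname{val}(LP)+\epsilon$ can be computed in*
$$O\big(\lambda\,\ell^{(\omega-1)/2}L^{15}\big)$$
*operations.*

*Proof.* Put $\delta=\sqrt{C/\nu}\le1$. Let $\kappa_0$ and $t_1$ be the least powers of $1+\delta$ with $\kappa_0\ge\nu/r^2$ and $t_1\ge30\nu L/\epsilon$. The algorithm has two phases. In the first, $t=1$ and $\kappa$ decreases from $\kappa_0$ to $1$. In the second, $\kappa=1$ and $t$ increases from $1$ to $t_1$. Each change is by the factor $1+\delta$. For every parameter value we call Minimize from the previous output, which makes $O(L/\delta)$ calls. Assume for now that no test fails.

*The optimal values.* Let $x^*$ solve $(LP)$. At both $(0,\,r\nu^{-1/2}I)$ and $((1-\frac\epsilon4)x^*,\,\rho I)$ all $q_i$ are at most $2$. Also $s_i\le2$ on the feasible set, and $\chi(0)\le1$. Evaluating $\Phi$ at these points gives
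$$\inf\Phi_{1,\kappa}\le9\nu L\quad(0\le\kappa\le4\nu/r^2),\qquad \inf\Phi_{t,1}\le\frac{t\epsilon}4+18\nu L. \tag{10}$$

Fix a phase, call its varying parameter $\tau$, and let $\phi(\tau)$ be the infimum of $\Phi$. It is an infimum of nondecreasing affine functions of $\tau$, hence concave and nondecreasing. By (3) and (10), we have $-\nu L\le\phi\le33\nu L$ on $[0,(1+\delta)\kappa_0]$ in the first phase and on $[0,t_1]$ in the second. Within these intervals, concavity yields
$$0\le\phi((1+\delta)\tau)-\phi(\tau)\le\delta(\phi(\tau)-\phi(0))\le34\delta\nu L. \tag{11}$$

*The starting point.* Take $x=0$ and $B=(\Lambda/(1+\kappa_0))^{1/2}$. This point minimizes the sum of the last two terms of $\Phi$, and the other terms are nonnegative. Since $\|B\|\le r$, all $q_i$ are at most $2$. So the gap is at most $1+4m\le5C$, and the point is admissible.

*The sum of the gaps.* Write the parameters of a phase as $\tau_j=\tau_0\varrho^j$ for $0\le j\le M$, where $\varrho=(1+\delta)^{\pm1}$, and extend this notation to $j=-1$. The corresponding functions satisfy
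$$\Phi_{j+1}=(1+\varrho)\Phi_j-\varrho\,\Phi_{j-1}.$$
Put $\phi_j=\phi(\tau_j)$. If the output $z_j$ of call $j$ has gap at most $C$, then
$$\Phi_{j+1}(z_j)\le(1+\varrho)(\phi_j+C)-\varrho\phi_{j-1}\le104\nu L .$$
By induction, every call starts at an admissible point. With $\zeta_j=\phi_j-\phi_{j-1}$, the starting gaps satisfy $\Gamma_{j+1}\le3C+\varrho\zeta_j-\zeta_{j+1}$. Summing and using (11),
$$\sum_{j=1}^M\Gamma_j\le3CM+(\varrho-1)(\phi_{M-1}-\phi_{-1})+\zeta_0-\zeta_M\le3CM+102\,\delta\nu L .$$
The right-hand side is $O(L\sqrt{\nu C})$. By Proposition 5 the total cost is $O(L^{15}\sqrt{\nu C})$, and $\sqrt{\nu C}=\lambda\ell^{(\omega-1)/2}$.

*The output.* The final $x$ is feasible. By (3) and (10),
$$t_1\chi(x)\le\inf\Phi_{t_1,1}+C+\nu L\le\frac{t_1\epsilon}4+20\nu L\le t_1\epsilon .$$

*The probability of failure.* All the estimates above hold up to the first failed test. Until then there are $O(\nu L^{14})=\mathrm e^{O(L)}$ tests, whatever the value of $k$. Each uses a fresh random vector. If $k$ is a sufficiently large constant multiple of $L$, the union bound gives a failure probability of at most $\mathrm e^{-L}$. ∎

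### 4.6 Problems with small separators

We now remove the assumption that an interior point is known. Note that $\alpha$-separators survive the addition of $\sigma^{O(1)}$ auxiliary variables and inequalities for each row or column. We make these variables a new leaf below the lowest node of that row or column. This replaces $\sigma$ by a polynomial in $\sigma$.

**Theorem 7.** *Let $A$ have $\alpha$-separators. Suppose that the linear program $\min\{\langle c,x\rangle: Ax\le\bar b,\ \underline x\le x\le\overline x\}$ is feasible and that its data are bounded by $U$. With probability at least $1-1/n$, one can compute in $\tilde O(n^{\alpha(\omega+3)/2})$ operations a point $x$ of the box with $\|(Ax-\bar b)_+\|_1\le\epsilon$ whose objective value exceeds the optimum by at most $\epsilon$.*

*Proof.* After an affine substitution in each coordinate, which enlarges $U$ polynomially, the box is $[-1,1]^n$. Introduce variables $z_i\in[0,4U]$, replace the constraints by $Ax-\bar b\le z$, and add $\frac{3nU}\epsilon\sum_iz_i$ to the objective. This does not increase the optimal value. An $\epsilon$-optimal point of the new program therefore has the required objective value. It also satisfies $\frac{3nU}\epsilon\sum_iz_i\le2nU+\epsilon$, so $\sum_iz_i\le\epsilon$.

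At $x=0$, $z_i=2U$ all slacks are at least $1$. Translation and scaling bring the new program into the form $(LP)$, with $1/r$ and the inverse accuracy polynomial in $n,\sigma,U,1/\epsilon$. Its matrix has $\alpha$-separators, and it remains to estimate $\ell$ and $\lambda$ for such a matrix.

Clearly $\ell\le H\sigma n^\alpha$. The sets $V_v$ on one level are disjoint and $2\alpha\ge1$, so $\sum_v|S_v|^2\le H\sigma^2n^{2\alpha}$. A variable lies in $\partial_u$ for at most $\sigma$ nodes $u$ of a given level. Summing over that level, the Cauchy–Schwarz inequality gives
$$\sum_u|\partial_u|^2\le H\sum_v\sum_u|\partial_u\cap S_v|^2\le H\sigma\sum_v|S_v|^2 .$$
Since also $\sum_i|\operatorname{supp}a_i|^2\le\sigma^2n$, we get $\lambda=\tilde O(n^{2\alpha})$. Theorem 6 yields the bound $\tilde O(n^{2\alpha+\alpha(\omega-1)/2})$. ∎

**Theorem 8.** *With probability at least $1-1/n$, one can compute in $\tilde O(n^{\alpha(\omega+3)/2})$ operations points $x\in\operatorname{dom}f$ and $y\in\operatorname{dom}g$ such that*
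$$f(x)+g(y)\le\operatorname{val}(P)+\epsilon,\qquad\|Ax-y\|\le\epsilon .$$

*Proof.* Take $\operatorname{dom}f\times\operatorname{dom}g$ as the box for $(x,y)$, and write each equation $y_i=(Ax)_i$ as two inequalities. For every $f_j$ and $g_i$ introduce a variable in $[-2U^2,2U^2]$ that is required to majorize its affine pieces. Minimizing the sum of these variables is a linear program with $\alpha$-separators and optimal value $\operatorname{val}(P)$.

Apply Theorem 7 with accuracy $\epsilon/2$. The total violation of the inequalities is at most $\epsilon/2$. It bounds both $\|Ax-y\|$ and the amount by which $f(x)+g(y)$ exceeds the linear objective. ∎

## 5 An example in image processing

Let the pixels form the grid $\{1,\dots,N\}^d$, with $d\in\{2,3\}$ and $n=N^d$. Let $A\in\mathbb R^{n\times n}$ be a blur operator, possibly varying in space, whose row for a pixel is supported in a cube of fixed side $\sigma_0\ge2$ containing that pixel. For an observed image $\bar y$ and weights $\mu_1,\mu_2\ge0$ consider
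$$\min_{x\in[0,1]^n}\Big\{\|Ax-\bar y\|_1+\mu_1\|x\|_1+\mu_2\sum_{j=1}^n\|(\nabla x)_j\|\Big\}, \tag{12}$$
where $\nabla$ is the forward difference gradient and all data are bounded by $U$. Up to scaling, the example in [2] is the case $d=2$, $\sigma_0=9$, $\mu_2=0$.

**Corollary 9.** *With probability at least $1-1/n$, a feasible $\epsilon$-optimal solution of (12) can be computed in $\tilde O(n^{(\omega+3)/4})$ operations if $d=2$, and in $\tilde O(n^{1+\omega/3})$ operations if $d=3$. For $\omega=2.372$ these exponents are at most $1.343$ and $1.791$.*

*Proof.* We build the tree by nested dissection. A box of pixels with all sides at most $3\sigma_0$ is a leaf. From any other box we remove a central slab of thickness $\sigma_0$ across a longest side. The slab is $S_v$, and the two remaining boxes are the children of $v$. A cube of side $\sigma_0$ cannot meet both children. Moreover $H=O(\ln(2n))$ and $|S_v|=O(|V_v|^{1-1/d})$, so $\alpha=1-1/d$.

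The term $\|x\|_1$ is linear on the box, and each absolute residual needs one auxiliary variable. For the Euclidean norm of $y\in\mathbb R^2$ we use the construction of Ben-Tal and Nemirovski [1]. Let $O_j$ be the rotation by $-\pi/2^{j+1}$. Introduce $z^0,\dots,z^k\in[0,3]^2$ with
$$z^0\ge|y|,\qquad z^j\ge|O_jz^{j-1}|\quad(1\le j\le k)$$
componentwise, and replace $\|y\|$ by $z^k_1+z^k_2$.

If all these relations are equalities, then $z^k$ has norm $\|y\|$ and argument in $[0,\pi/2^{k+1}]$. Hence $z_1^k+z_2^k\le(1+2^{1-k})\|y\|$. Conversely, if they hold with total violation $\epsilon'$, then $z_1^k+z_2^k\ge\|z^k\|\ge\|y\|-\epsilon'$. For $d=3$ we apply the construction twice, using $\|(y_1,y_2,y_3)\|=\|(\|(y_1,y_2)\|,y_3)\|$.

With $k=O(\ln(2nU/\epsilon))$, the value of the resulting linear program exceeds that of (12) by at most $\epsilon/2$. The auxiliary variables of each term form a new leaf, so the program has $\alpha$-separators with $\sigma=O(k)$. Theorem 7 with accuracy $\epsilon/(4U)$ gives the claim. ∎

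## 6 Conclusions

Optimizing the smoothing parameters together with the solution lowers the cost of sparse piecewise affine convex problems on planar grids from $n^{3/2}$ to $n^{(\omega+3)/4}$, up to logarithmic factors. The result is asymptotic. It counts operations on real numbers, needs matrix multiplication with $\omega<3$, and depends on a high power of $\ln(1/\epsilon)$, whereas the bound in [6] is linear in it. Whether the cost $n^{\omega/2}$ of a single linear system can be reached, as asked in [6], remains open.
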